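# The Limits of the Escape from Small-Gain: DADS for Linear Plants Coupled to Unknown ISS Subsystems

Claude

*Autonomous unpublished manuscript*

## Abstract

Deadzone-Adapted Disturbance Suppression (DADS) regulates matched and strict-feedback systems with unmodeled dynamics without a small-gain condition. We ask which interconnections allow such an escape. The plant is a known, stabilizable and detectable linear system whose noise-free measurement includes the regulated output. It is coupled, in an arbitrary pattern, to finitely many unknown and possibly infinite-dimensional Input-to-State Stable (ISS) subsystems.

For subsystems with linear gains of unknown size, we give an algebraic condition under which one finite-dimensional DADS controller keeps all states bounded and brings the output to an assigned level, for all gains and all bounded disturbances. Conversely, suppose that the condition fails and that the plant has no imaginary-axis zeros from the couplings to the measurement. Then there is a finite gain at which every causal controller is defeated by suitable scalar ISS subsystems. The condition requires that the loops can be cut and that the orders of certain poles and zeros satisfy linear inequalities. When the state of the linear plant is measured, the inequalities drop out and an elimination test decides the problem. In that case the positive result extends to nonlinear gains with any known growth envelope and to unknown, time-varying, positive input coefficients.

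## 1. Introduction

Feedback design in the presence of unmeasured dynamics usually rests on ISS (see [18]) and on the small-gain theorem (see [7, 2], and [6] for adaptive designs). The designer must then know how strong the interconnection is. Karafyllis and Krstic showed in [9, 10] that their DADS scheme [8] removes this requirement for matched dynamic uncertainties, including uncertainties described by Partial Differential Equations (PDEs). With Aslanidis, they treated strict-feedback systems in [11]. Earlier designs that need no such bounds, for minimum-phase systems of known relative degree, include $\lambda$-tracking [4] and funnel control [5].

Each of these results starts from a favorable structure. They leave open the question raised by [10]: *for which interconnections can the small-gain condition be escaped, and for which is it unavoidable?* We answer this question for a known linear plant coupled to several unknown ISS subsystems.

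Theorem 1 concerns linear gains of unknown size and an arbitrary measurement that contains the regulated output. Under an algebraic Condition (S), a single DADS controller works for all gains. If (S) fails, and a standard assumption on imaginary-axis zeros holds, then no causal controller works beyond a finite gain, even if that gain is known. The decay rates of the subsystems are unknown in both statements. Condition (S) shows that a small-gain condition can disappear from the gains and reappear in the *exponents*: in the example of Section 2, the escape is possible exactly when a product of two ratios of relative degrees is less than one.

Theorem 2 concerns the information pattern of [10], where only the states of the unknown subsystems are unmeasured. Here the exponents play no role, and the answer is the same for every known growth envelope of the gains that is at least linear.

The closest earlier work belongs to linear robust control. For one subsystem, Condition (S) reduces to almost disturbance decoupling with stability (see [22, 19, 21, 17]). Willems and Willems [23] used invariant subspaces to obtain linear state feedback that tolerates arbitrarily large multiplicative noises or static nonlinearities. To our knowledge, the idea of treating the uncertain channels one after the other goes back to that paper. Wei [20] characterized the patterns of arbitrarily large uncertain entries that permit quadratic stabilization of a class of single-input systems. Khammash and Pearson [12] proved that a scaled small-gain test is necessary for the robustness of a *given* linear loop. The new points here are the criterion for several channels under measurement feedback, its necessity against all causal controllers, and the construction of one global controller for all gains.

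Section 2 presents the example, Section 3 states the two theorems, and Section 4 applies them to special cases. The proofs are in Section 5, and Section 6 lists what remains open.

**Notation and Basic Notions.**

* $|\cdot|$ denotes the Euclidean norm or the induced matrix norm, a prime denotes transposition, $a^+=\max(a,0)$, and $\mathrm i$ is the imaginary unit. The class $KL$ has its usual meaning. As in [10], $w[t]$ denotes the value at time $t$ of a state in a normed space.

* $\mathbb C_+$ is the open right half-plane. Rational matrices have complex coefficients and may be improper.

* For a non-zero rational matrix $G$ and $s_0\in\mathrm i\mathbb R$, $\operatorname{ord}_{s_0}G$ is the integer $k$ for which $|s-s_0|^k|G(s)|$ has a finite non-zero limit at $s_0$. For $s_0=\infty$ we use $|s|^{-k}|G(s)|$. Thus poles have positive order and zeros have negative order.

*Stability notions.* Consider a closed-loop system with regulated output $v_0$ and disturbances of size $\bar d\ge0$. Let $R(t)$ be the sum of the norms of all its states, including those of the controller. The system has the *DADS properties with level $\varepsilon$* if there are non-decreasing functions $\Xi,\alpha,\gamma$ such that every solution satisfies

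$$R(t)\le \Xi(R(0)+\bar d),\tag{P1}$$

$$|v_0(t)|\le \alpha(R(0))e^{-t}+\gamma(\bar d)\tag{P2}$$

on its interval of existence, and every solution defined on $[0,\infty)$ satisfies

$$\limsup_{t\to\infty}|v_0(t)|\le\varepsilon .\tag{P3}$$

In the terminology of [10], these are the p-UBIBS, p-IOS and zero p-OAG properties. We do not study existence of solutions for the unknown subsystems, but (P1) excludes finite escape times as well as gain drift.

## 2. A Small-Gain Condition for Exponents: A Simple Example

Let $\mathcal D=\frac{d}{dt}+1$ and let $n_1,\dots,n_4$ be positive integers. Consider two chains of first-order lags:

$$\begin{aligned}&\mathcal Dv_1=u_1, &&\mathcal D^{n_2}\xi=v_1, &&\mathcal D^{n_1}v_0=\xi+\Delta_2,\\ &\mathcal D^{n_3}v_2=u_2+\Delta_1, &&\mathcal D^{n_4}\eta=v_2, &&\mathcal Dy_2=\eta+\Delta_3 .\end{aligned}\tag{2.1}$$

The controls are $u_1,u_2$, the measurement is $(v_0,y_2)$, and $v_0$ is to be regulated. For $j=1,2$, the signal $\Delta_j$ is the output of an unknown ISS subsystem driven by $v_j$, with a linear gain of unknown size. The signal $\Delta_3$ is a bounded disturbance.

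A heuristic calculation shows what to expect. A loop of bandwidth $\omega_1$ around the first chain gives the gain $\omega_1^{-n_1}$ from $\Delta_2$ to $v_0$, at the price of the gain $\omega_1^{n_2}$ from $\Delta_2$ to $v_1$. A loop of bandwidth $\omega_2$ around the second chain gives the gain $\omega_2^{-n_3}$ from $\Delta_1$ to $v_2$, at the price of the gain $\omega_2^{n_4}$ from $\Delta_3$ to $v_2$. Stability needs a small loop gain $\omega_1^{n_2}\omega_2^{-n_3}$. Regulation needs a small gain $\omega_1^{-n_1}\omega_2^{n_4}$ from $\Delta_3$ to $v_0$. Both can be made small when

$$\frac{n_2}{n_1}\cdot\frac{n_4}{n_3}<1 .\tag{2.2}$$

The following consequence of Theorem 1, verified in Section 4, shows that no nonlinear or adaptive design can improve on this calculation.

**Corollary 1:** *Let $\varepsilon>0$. If (2.2) holds, then one finite-dimensional controller gives (2.1) the DADS properties with level $\varepsilon$ for all ISS subsystems with linear gains. If (2.2) fails, then there is a finite gain at which every causal controller leaves the state unbounded or violates (P3), for some ISS subsystems and bounded disturbances.*

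For $n_1=\dots=n_4=1$ the escape is therefore impossible. It becomes possible if one more lag is placed in front of $v_0$.

## 3. General Results

We study the system

$$\dot x=Ax+Bu+\sum_{j=1}^mE_j\Delta_j,\qquad y=Hx,\qquad v_i=C_ix\quad(i=0,\dots,m),\tag{3.1}$$

where $x\in\mathbb R^n$, the matrices are known, and all signals may be vectors. The measurement is $y$ and the regulated output is $v_0$. For $j\ge1$, $\Delta_j$ is the output of an unknown subsystem with input $v_j$, whose state $w_j$ lies in a normed space. A pure disturbance corresponds to $C_j=0$. We write $E=[E_1\cdots E_m]$, $C=[C_0'\cdots C_m']'$ and $\|w\|=\max_j\|w_j\|$.

**(A1)** *The pair $(A,B)$ is stabilizable, the pair $(A,H)$ is detectable, and $v_0$ is a linear function of $y$.*

Let $\phi:[0,\infty)\to[0,\infty)$ be a known non-decreasing function, which we call the growth envelope.

**(A2)** *There exist $\beta\in KL$ and $\theta\ge1$ such that every solution with disturbances of size $\bar d$ satisfies, for all $j\geq1$ and $0\le t_0\le t$,*

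$$\|w_j[t]\|\le\beta(\|w_j[t_0]\|,t-t_0)+\theta\,\phi\Big(\sup_{[t_0,t]}|v_j|\Big)+\bar d,\qquad|\Delta_j(t)|\le\theta\,\phi\big(\|w_j[t]\|+|v_j(t)|\big)+\bar d .\tag{3.2}$$

None of $\beta,\theta,\bar d$ is known. The functions in (P1) and (P2) may depend on $\beta$ and $\theta$. The next assumption is used only for necessity.

**(A3)** *The rank of $\begin{bmatrix}sI-A&E\\H&0\end{bmatrix}$ is the same for all $s\in\mathrm i\mathbb R$.*

Choose $F,L$ so that $A_F=A+BF$ and $A_L=A+LH$ are Hurwitz, and define

$$P_1=C(sI-A_F)^{-1}\big(I-BF(sI-A_L)^{-1}\big)E,\quad P_2=C(sI-A_F)^{-1}B,\quad P_3=H(sI-A_L)^{-1}E .$$

For a rational matrix $Q$ let

$$T^Q=P_1+P_2QP_3 ,\tag{3.3}$$

and let $T^Q_{ij}$ be its block from $\Delta_j$ to $v_i$. This is the Youla parameterization [24], except that $Q$ need not be proper or stable. Given weights $p=(p_0,\dots,p_m)$, we call a block matrix $T$ *$p$-acyclic* if $T_{ij}=0$ whenever $p_i\le p_j$.

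**Condition (S):** *There exist weights $p_1,\dots,p_m\ge0=p_0$ with the following properties.*

**(S1)** *$T^Q$ is $p$-acyclic for some rational $Q$ without poles in $\mathbb C_+$.*

**(S2)** *For each $s\in\mathrm i\mathbb R$, the matrix $T^Q(s)$ is $p$-acyclic for some constant complex $Q$.*

**(S3)** *For each $s_0\in\mathrm i\mathbb R\cup\{\infty\}$ and each $\rho>0$, there is a rational $Q$ such that*

$$\rho\operatorname{ord}_{s_0}T^Q_{ij}<p_i-p_j\quad\text{for all non-zero blocks }T^Q_{ij}.\tag{3.4}$$

With $\bar p=\max_jp_j$, the controller is

$$\begin{aligned}&\dot{\hat x}=A\hat x+Bu-Lr,\qquad r=y-H\hat x,\\ &\dot q=A_Q(z)q+B_Q(z)r,\qquad u=F\hat x+C_Q(z)q+D_Q(z)r,\end{aligned}\tag{3.5}$$

$$\dot z=\Gamma(z)\min\Big(1,\ (|v_0|-\varepsilon)^++(|r|-z^{\bar p+1})^+\Big),\qquad z\ge1 .\tag{3.6}$$

It has a single adapted gain, which is non-decreasing and stops inside a deadzone.

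For the converse, a *causal controller* is any rule that determines an integrable $u$ on $[0,T]$ from $y$ on $[0,T]$, consistently for all $T$. We require only that its loop with (3.1) have exactly one solution on each $[0,T]$, for every $x(0)$ and every bounded measurable $\Delta$. The rule may be nonlinear, time-varying, discontinuous or infinite-dimensional.

**Theorem 1:** *Suppose that (A1) holds. Let $\phi(s)=s$ and $\varepsilon>0$.*

*(a) If Condition (S) holds, then there exist smooth matrix functions $A_Q,B_Q,C_Q,D_Q$ and a smooth function $\Gamma>0$, depending only on the matrices in (3.1), such that (3.1), (3.5), (3.6) has the DADS properties with level $\varepsilon$ for all subsystems that satisfy (A2).*

*(b) If Condition (S) fails and (A3) holds, then there exists $\theta^*\geq1$, depending only on the matrices in (3.1), with the following property. For every causal controller there are scalar subsystems*

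$$\dot w_j=\kappa_j(|v_j|)(|v_j|-w_j)^+-\lambda_j(w_j)w_j,\qquad\Delta_j=\vartheta_j(t)w_j+d_j(t),\tag{3.7}$$

*and a closed-loop solution for which $x$ is unbounded or $\limsup_{t\to\infty}|v_0(t)|>\varepsilon$. Here $\kappa_j,\lambda_j$ are smooth and positive, $\vartheta_j,d_j$ are measurable and bounded, and $|\vartheta_j(t)|\le\theta^*$.*

In (3.7), $|w_j|>|v_j|$ implies $\frac{d}{dt}|w_j|\le-\lambda_j(w_j)|w_j|$. Hence these subsystems satisfy (A2) with $\theta=\theta^*$.

Some comments on Theorem 1 follow.

- Under (A1) and (A3), DADS is universal for this problem. If any causal controller achieves boundedness of $x$ and (P3) for all subsystems, then (3.5), (3.6) achieves (P1)–(P3).
- (S1) and (S2) say that an idealized controller can cut every loop and every path to $v_0$. (S3) says that the cuts can be approximated without excessive peaking. Example (2.1) shows that (S3) does not follow from (S1) and (S2).
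- (S2) and (S3) need to be checked only at the poles of the matrix $Q$ of (S1), since this $Q$ serves at all other points. Moreover, (S3) reduces to finitely many systems of linear inequalities; see the remark after Lemma 3.
- The choice $C_0=0$ gives the criterion for boundedness alone.

We next turn to the case $H=I$. For $J\subseteq\{1,\dots,m\}$, let $\mathcal V(J)$ be the subspace of all $x_0\in\mathbb R^n$ for which the equations

$$(sI-A)\xi=B\upsilon+x_0,\qquad C_i\xi=0\quad(i\in J\cup\{0\})\tag{3.8}$$

have a rational solution $(\xi,\upsilon)$ without poles in $\mathbb C_+$, and also a complex solution for each fixed $s\in\mathrm i\mathbb R$.

**Elimination test:** *Start with $J=\{1,\dots,m\}$. As long as some $j\in J$ satisfies $\operatorname{im}E_j\subseteq\mathcal V(J)$, remove one such $j$ from $J$. The test succeeds if $J$ becomes empty.*

The subspace $\mathcal V(J)$ grows as $J$ shrinks, so the outcome does not depend on the choices made. We now also allow an unknown input coefficient. That is, $Bu$ in (3.1) is replaced by $Bb(t)u$, where $b$ is a measurable matrix function with

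$$|b(t)|\le\theta,\qquad\eta'b(t)\eta\ge|\eta|^2/\theta\quad\text{for all }\eta\text{ and }t .\tag{3.9}$$

**Theorem 2:** *Suppose that $H=I$ and $(A,B)$ is stabilizable. Let $\varepsilon>0$.*

*(a) If the elimination test succeeds, then for every growth envelope $\phi$ there exist smooth functions $k$ and $\Gamma>0$ such that the controller*

$$u=k(x,z),\qquad\dot z=\Gamma(z)\min\big(1,(|v_0|-\varepsilon)^+\big),\qquad z\ge1,\tag{3.10}$$

*achieves the DADS properties with level $\varepsilon$ for all subsystems and input coefficients that satisfy (A2) and (3.9).*

*(b) If the test fails, then the conclusion of Theorem 1(b) holds, with $b(t)\equiv I$.*

## 4. Special Cases

**Case A: The example of Section 2.** Take $F=0$, $L=0$, $C_3=0$, and write $\lambda=s+1$. The matrix $P_3$ has rank two on $\mathrm i\mathbb R$, so (A3) holds. For every $Q$,

$$\lambda^{n_1}T^Q_{02}-\lambda^{-n_2}T^Q_{12}=1,\qquad\lambda^{n_3}T^Q_{21}-\lambda^{-n_4}T^Q_{23}=1 .\tag{4.1}$$

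Suppose that (S) holds. In (S1) we have $T_{02}=0$, so $T_{12}\ne0$ and $p_1>p_2$. Then $T_{21}=0$, so $T_{23}\neq0$ and $p_2>p_3$. In each identity of (4.1), one of the two terms has non-negative order at $\infty$. Hence (S3) requires, for every $\rho>0$,

$$\big(n_1\rho>p_2\ \text{ or }\ n_2\rho<p_1-p_2\big)\quad\text{and}\quad\big(n_3\rho>p_1-p_2\ \text{ or }\ n_4\rho<p_2-p_3\big).\tag{4.2}$$

The values $\rho=p_2/n_1$ and $\rho=(p_1-p_2)/n_3$ give (2.2).

Conversely, diagonal polynomial matrices $Q$ realize all four combinations of

$$(T_{02},T_{12})\in\{(\lambda^{-n_1},0),(0,-\lambda^{n_2})\},\qquad(T_{21},T_{23})\in\{(\lambda^{-n_3},0),(0,-\lambda^{n_4})\},$$

with all other blocks zero. Thus (S1) and (S2) hold whenever $p_1>p_2>p_3$, and (S3) reduces to (4.2). Under (2.2), the weights $p_3=0$, $p_2=1$ and $p_1-1\in(n_2/n_1,\,n_3/n_4)$ satisfy (4.2). This proves Corollary 1.

If the whole state of (2.1) is measured, the channels can be eliminated in the order $1,3,2$. Condition (2.2) is then not needed.

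**Case B: Interconnections with PDEs.** The setting of [10] has $n=m=1$, $A=0$ and $B=E_1=C_0=C_1=1$, for which the elimination test succeeds. Integration of the Lyapunov inequality assumed in [10] gives the first estimate in (3.2), and the growth bound assumed there gives the second. Theorem 2 therefore recovers (P1)–(P3) for the heat, transport and damped wave interconnections of [10]. It does not recover the explicit estimates or the conditional exact regulation obtained there. Any of these PDEs may now be placed in any channel of (3.1).

**Case C: A chain of integrators.** Let the linear part be $\dot x_l=x_{l+1}$, $x_{n+1}=u$, with $x$ measured. Suppose that each subsystem reads one coordinate and enters one equation, and that $v_0=x_1$ or $v_0=0$. If $x_0$ is the $k$-th unit vector, the first equation in (3.8) gives

$$\xi_l=s^{l-1}\xi_1\quad(l\le k),\qquad\xi_l=s^{l-k-1}(s^k\xi_1-1)\quad(l>k).$$

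Consider the coordinates read by $v_0$ and by the remaining channels. A channel entering equation $k$ can be removed exactly when all of them have index at most $k$, or all have index at least $k+2$. For $v_0=x_1$, the test succeeds if and only if no subsystem reads an index higher than the one it enters. Thus the strict-feedback pattern is *necessary* for the escape. For $v_0=0$, some feedforward and mixed patterns also pass the test (compare [20]).

**Case D: Minimum-phase plants with output feedback.** Let $v_i=y$ for all $i$, and suppose that $\begin{bmatrix}sI-A&B\\H&0\end{bmatrix}$ has full row rank for $\operatorname{Re}s\ge0$. Then $H(sI-A_F)^{-1}B$ has a right inverse $Z$ without finite poles in the closed right half-plane. The choice $Q=-Z\,(I-H(sI-A_F)^{-1}L)$ gives $T^Q=0$. So (S) holds with $p=0$, for every relative degree and wherever the subsystems enter.

## 5. Proofs of the Main Results

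### 5.1. Proof of Theorem 1(a)

We first combine the idealized controllers of Condition (S) into a family of genuine ones. Throughout, $c$ denotes constants whose value may change.

**Lemma 1:** *Under (A1) and (S), there exist $c>0$, $\delta\in(0,1]$ and real matrices $A_Q,B_Q,C_Q,D_Q$, smooth in $z\ge1$ and with $A_Q(z)$ Hurwitz, such that the following holds. For each constant $z$, the impulse response $h_{ij}$ of (3.1), (3.5) from $\Delta_j$ to $v_i$ satisfies*

$$\int_0^\infty|h_{ij}(t)|\,dt\le c\,z^{p_i-p_j-\delta}.\tag{5.1}$$

**Proof:** The variable $\zeta=(s-1)/(s+1)$ maps the closed right half-plane, with $\infty$ included, onto the closed unit disc. All estimates below are on this disc. Let $Q^0$ be given by (S1). Fix a pole $\zeta_0$ of $Q^0$ on the unit circle and put $\tau=1-\zeta/\zeta_0$, so that $\operatorname{Re}\tau\ge0$ and $|\tau|\le2$.

Call $Q$ *good at $\rho$* if (3.4) holds at this pole. The values of $\rho$ at which a given $Q$ is good form an open interval. The matrix $Q^0$ is good at $0$. The constant matrix of (S2) is good at all large $\rho$; for $s_0=\infty$ the zero matrix plays this role, because $P_1$ is strictly proper. By (S3) and compactness, there are $0=\rho_0<\rho_1<\dots<\rho_K$ and $Q^1,\dots,Q^K$, with $K\geq1$ and $Q^K$ constant, such that $Q^k$ is good at $\rho_k$ and, if $k<K$, at $\rho_{k+1}$.

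Make this choice at every pole on the circle. Choose $\delta\in(0,1]$ so that all these inequalities hold with margin $\delta$, and so that $p_i-p_j\ge\delta$ whenever $p_i>p_j$. Choose an integer $N$ larger than the absolute values of the orders of all non-zero $Q^k$ and $T^{Q^k}_{ij}$, with $N\rho_1\ge\bar p+1$ at every pole. The function $\chi(\tau)=1-(1-(1+\tau)^{-N})^N$ satisfies

$$|\chi(\tau)|\le c\min(1,|\tau|^{-N}),\qquad|1-\chi(\tau)|\le c\min(1,|\tau|^N)\qquad(\operatorname{Re}\tau\ge0).$$

Put $\chi_k=\chi(z^{\rho_k}\tau)$ for $1\le k\le K$, and $\chi_0=1$, $\chi_{K+1}=0$. Let $\tilde Q^k$ be a Laurent polynomial in $\tau$ with $Q^k-\tilde Q^k=O(\tau^N)$. Define

$$Q_z=Q^0+\sum_{\zeta_0}\sum_{k=1}^K\chi_k\,(\tilde Q^k-\tilde Q^{k-1}).$$

Outside a small fixed neighborhood of $\zeta_0$, the terms belonging to $\zeta_0$ are $O(z^{-\bar p-1})$. Away from all the poles we therefore have $T^{Q_z}=T^{Q^0}+O(z^{-\bar p-1})$. Since $\chi_k\tau^N=O(z^{-\bar p-1})$ for $k\ge1$, near $\zeta_0$ we have

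$$Q_z=\sum_{k=0}^K(\chi_k-\chi_{k+1})Q^k+O(z^{-\bar p-1}).$$

The coefficients sum to one, so the same formula holds with $T^{Q_z},T^{Q^k}$ in place of $Q_z,Q^k$. Furthermore,

$$|\chi_k-\chi_{k+1}|\le c\min(1,|z^{\rho_k}\tau|^{-N}),\qquad|\chi_k-\chi_{k+1}|\le c\min(1,|z^{\rho_{k+1}}\tau|^{N})\ \text{ if }k<K .$$

The second bound shows that $Q_z$ has no pole at $\zeta_0$. Let $o$ be the order of a non-zero block $T^{Q^k}_{ij}$, so that this block is $O(|\tau|^{-o})$. If $o\le0$, the first bound shows that its contribution is $O(z^{\rho_ko})$. If $o>0$, then $k<K$ and the second bound gives $O(z^{\rho_{k+1}o})$. By the choice of $\delta$, we conclude that $|T^{Q_z}_{ij}|\le cz^{p_i-p_j-\delta}$ on the whole disc.

Thus $Q_z$ is proper and stable. Replacing it by $\frac12\big(Q_z(s)+\overline{Q_z(\bar s)}\big)$ makes it real and preserves the bound. After the fixed factors with imaginary roots are cancelled, $Q_z$ has a monic Hurwitz denominator of fixed degree, and all its coefficients are smooth in $z$. The controllable canonical form gives the required matrices.

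For a stable, strictly proper scalar transfer function of degree $\nu$, the $L^1$ norm of the impulse response is at most twice the sum of the Hankel singular values (see [3]), and hence at most $2\nu$ times the $H^\infty$ norm. The degrees here are bounded independently of $z$, so (5.1) follows. $\lhd$

**Lemma 2:** *Suppose that (P1) holds. Suppose also that for all $\bar R,\bar d$ there is $T(\bar R,\bar d)$ such that $R(0)\le\bar R$ implies $|v_0(t)|\le\gamma_0(\bar d)$ for $t\ge T(\bar R,\bar d)$, where $\gamma_0$ does not depend on $\bar R$. Then (P2) holds.*

**Proof:** Round $R(0)$ and $\bar d$ up to integers $\bar R$ and $\bar d$. If $\bar R\le\bar d$, then $|v_0|\le|C_0|\Xi(2\bar d)$. Otherwise $|v_0(t)|\le\gamma_0(\bar d)+|C_0|\Xi(2\bar R)e^{T-t}$, where $T$ is the maximum of $T(\bar R,l)$ over the integers $0\le l<\bar R$. Non-decreasing majorants of these bounds give (P2). $\lhd$

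**Proof of Theorem 1(a):** The idea of moving slowly through a family of linear controllers goes back to [14], and Step 3 is a form of the tunability argument of [15].

*Step 1: Choice of $\Gamma$.* With $X=(x,\hat x,q)$, the loop reads $\dot X=\mathcal A(z)X+\mathcal E\Delta$, $v_i=\mathcal C_iX$, where $\mathcal A(z)$ is smooth and Hurwitz. Let $\Phi$ be its transition matrix. For each integer $k\ge2$ there are $M_k\geq1$ and $a_k>0$ such that

$$|\Phi(t,\tau)|\le M_ke^{-a_k(t-\tau)}\tag{5.2}$$

for every non-decreasing $C^1$ function $z$ with values in $[1,k]$. Indeed, a quadratic Lyapunov function $W$ that is smooth in $z$ satisfies $\dot W\le(-2a_k+c\dot z)W$, and $\int\dot z\le k$. The same argument applies to $A_Q(z)$.

Let $L_k$ be a Lipschitz constant of $\mathcal A$ on $[1,k]$, and choose $\Gamma_k>0$ with

$$2kM_k^2L_k\Gamma_ka_k^{-3}\le k^{-\bar p-1},\qquad M_ke^{-a_k/\Gamma_k}\le1/k .$$

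Let $\Gamma$ be smooth and positive, with $\Gamma\le\Gamma_k$ on $[k-2,k]\cap[1,\infty)$ for every $k$.

Suppose that $z(t)\in[k-1,k]$ and $\tau\le t$. If $z(\tau)\le k-2$, then $t-\tau\ge1/\Gamma_k$. It follows that $z(t)-z(\tau)\le k\Gamma_k(t-\tau)$ in all cases. Variation of constants gives

$$\big|\Phi(t,\tau)-e^{\mathcal A(z(t))(t-\tau)}\big|\le kM_k^2L_k\Gamma_k(t-\tau)^2e^{-a_k(t-\tau)} .$$

Together with (5.1), this yields

$$\int_0^t|\mathcal C_i\Phi(t,\tau)\mathcal E_j|\,d\tau\le c_1z(t)^{p_i-p_j-\delta},\tag{5.3}$$

where $c_1$ is independent of the solution and at least as large as the constant in (5.1). The second condition on $\Gamma_k$ gives

$$|\Phi(t,\tau)|\le1/z(t)\quad\text{whenever }z(t)\ge z(\tau)+2 .\tag{5.4}$$

*Step 2: A small-gain argument.* Fix $z_*\ge1$ with $mc_1z_*^{-\delta}\le1/(8\theta^2)$. Put $\omega_i(t)=\max(z(t),z_*)^{p_i}$ and

$$V=\max_{i\ge0}\frac{|v_i|}{\omega_i},\qquad G=\max_{j\ge1}\frac{\max(|\Delta_j|,\|w_j\|)}{\omega_j}.$$

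Suppose that on an interval with left endpoint $t_0$ we have, for all $t'\le t$,

$$V(t)\le\psi(t',t)|X(t')|+\frac1{4\theta^2}\sup_{[t',t]}G+c_0 .\tag{5.5}$$

The weights $\omega_j$ are non-decreasing and at least one. Hence (3.2) gives

$$G(t)\le\theta\beta(\|w[t']\|,t-t')+2\theta^2\sup_{[t',t]}V+2\theta\bar d .\tag{5.6}$$

Two conclusions follow on this interval.

(I) If $\psi(t_0,\cdot)\le\bar\psi$, then $G\le2\theta\beta(\|w[t_0]\|,0)+4\theta^2(\bar\psi|X(t_0)|+c_0)+4\theta\bar d$.

(II) If $\psi(t',t)\le Me^{-a(t-t')}$ and $R\le\bar R$, then $G(t)\le4\theta^2c_0+4\theta\bar d+3$ for $t\ge t_0+T$. Here $T$ depends only on $M,a,\bar R,c_0,\bar d,\beta,\theta$.

For (I), take $t'=t_0$ and absorb $\frac12\sup G$. For (II), use (5.5) from time $t'$ and (5.6) from time $t'+\tau$, with $\tau$ large. This gives

$$\sup_{t\ge t'+2\tau}G\le\tfrac12\sup_{t\ge t'}G+2\theta^2c_0+2\theta\bar d+1,$$

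and we iterate, starting from (I).

Let $t_*$ be the first time at which $z\ge z_*$. If there is none, let $t_*$ be the end of the interval of existence.

*Step 3: The interval $[0,t_*)$.* In this step, $c$ and $a>0$ depend on $\theta$ but not on the solution. Let $\Omega$ be the set of $t<t_*$ with $|r(t)|>z_*^{\bar p+1}+1$. By (3.6), its measure is at most $z_*/\min_{[1,z_*]}\Gamma$. Write

$$\dot X=\mathcal A(z_*)X+\mathcal E\Delta+f,\qquad|f|\le c(|q|+|r|).$$

By Step 1, $q$ is the state of a uniformly exponentially stable system driven by $r$. Moreover, $r=He$, where $e=x-\hat x$ satisfies $\dot e=A_Le+E\Delta$. Therefore

$$|r(t)|\le c+ce^{-a(t-t')}|X(t')|+c\,\mathbf 1_\Omega(t)\sup_{[t',t]}G .$$

Apply (5.1) with $z=z_*$. On any interval that meets $\Omega$ in measure at most $\eta$, and after reducing $a$, we obtain

$$V(t)\le ce^{-a(t-t')}|X(t')|+\Big(\frac1{8\theta^2}+c\eta\Big)\sup_{[t',t]}G+c .$$

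This is (5.5) if $\eta$ is small enough. The interval $[0,t_*)$ splits into at most $N$ such intervals, with $N$ independent of the solution. By (5.2),

$$|X(t)|\le ce^{-a(t-t')}|X(t')|+c\sup_{[t',t]}G .\tag{5.7}$$

Applying (I) and (5.7) at most $N$ times bounds $R$ on $[0,t_*)$ by a function of $R(0)+\bar d$.

*Step 4: The interval $t\ge t_*$.* For $t_*\le t'\le t$, (5.3) gives

$$V(t)\le|C||\Phi(t,t')||X(t')|+mc_1z(t)^{-\delta}\sup_{[t',t]}G .\tag{5.8}$$

So (5.5) holds with $c_0=0$. By (5.2) and (5.4), $|\Phi(t,t_*)|\le M_k$ with $k=\lceil z(t_*)\rceil+2$, however large $z(t)$ becomes. Hence (I) gives $G\le\bar G$, where $\bar G$ depends only on $R(0)+\bar d$. When $z(t)\ge z(t_*)+2$, we get from (5.4), (5.8) and the equation for $e$ that

$$|v_0(t)|\le\frac{|C||X(t_*)|}{z(t)}+\frac{mc_1\bar G}{z(t)^{\delta}},\qquad|r(t)|\le c\big(|X(t_*)|+z(t)^{\bar p}\bar G\big).$$

Consequently there is a level $\bar z\geq z(t_*)+2$, depending only on $R(0)+\bar d$, at and above which $\dot z=0$. Thus $z\le\bar z$. The bound on $G$ and (5.2) now bound $w$ and $X$, which proves (P1).

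*Step 5: Properties (P2) and (P3).* Let $R(0)\le\bar R$. By (P1), (II) and (5.7), there is $T_1=T_1(\bar R,\bar d)$ with the following property. If one of the intervals of Step 3 is longer than $T_1$, then $R\le c(1+\bar d)$ at time $T_1$ after its left endpoint, with $c$ independent of $\bar R$.

If $t_*>NT_1$, this happens at some time not later than $NT_1$. Applying (P1) from that time bounds $v_0$ afterwards by a function of $\bar d$ alone. If $t_*\le NT_1$, then (5.2) with $k\ge\bar z$, (II) and (5.8) give $|v_0|\le4\theta\bar d+4$ after a time that depends only on $\bar R$ and $\bar d$. Lemma 2 yields (P2).

Finally, $z$ is bounded, so $\min(1,(|v_0|-\varepsilon)^+)$ is integrable. It is Lipschitz because $\dot x$ is bounded. Barbălat's lemma gives (P3). $\lhd$

### 5.2. Proof of Theorem 1(b)

Fix a causal controller and regard $\Delta$ as a free input. We may assume that $x$ is bounded whenever $\Delta$ is bounded, since otherwise the conclusion holds with $\vartheta_j=0$.

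A *budget* is a vector $D=(D_0,\dots,D_m)$ with $D_j\ge D_0>0$. A *history* is a solution on some interval $[0,t_0]$ with bounded $\Delta$. For $\eta>0$, a *$(D,\eta)$-continuation* of a history is a solution on $[0,\infty)$ such that:

- on $[0,t_0]$, it has the same $y$ and $u$ as the history, and its $x$ and $\Delta$ differ from those of the history by at most $\eta$;
- for $t>t_0$, it satisfies $|\Delta_j(t)|\le D_j$ for all $j$.

**Lemma 3:** *Suppose that (A1) and (A3) hold and (S) fails. There is $c_*\in(0,1)$, depending only on the matrices in (3.1), with the following property. For every budget $D$ and every $\eta>0$, each history has a $(D,\eta)$-continuation with $|v_i(t)|>c_*D_i$ for some $i\in\{0,\dots,m\}$ and some $t>t_0$.*

**Proof:** Suppose that, for some history, $D$ and $\eta$, all continuations satisfy $|v_i(t)|\le c_*D_i$ for all $i$ and all $t>t_0$. We show that (S) then holds with $p_i=\ln(D_i/D_0)$, provided that $c_*$ is below finitely many positive thresholds determined by the plant.

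*Step 1: Hidden inputs.* Let $g$ be a bounded complex input on $\mathbb R$ which, for $t<0$, is a polynomial (possibly zero) times $e^{s_0t}$, with $s_0\in\mathbb C_+$. Put

$$e_g(t)=\int_{-\infty}^te^{A_L(t-\tau)}Eg(\tau)\,d\tau .$$

Call $g$ *hidden* if $He_g(t)=0$ for $t\le0$. In that case $\dot e_g=Ae_g+Eg$ for $t<0$.

Let $g$ be hidden, with $|g_j(t)|\le D_j$ for all $t$ and $j$. Start from the continuation that extends the history by $\Delta=0$. For large $t'>t_0+1$, add $\operatorname{Re}e_g(-t')$ to its initial state and $\operatorname{Re}g(t-t')$ to its input. By uniqueness, on $[0,t']$ the state changes by $\operatorname{Re}e_g(t-t')$, while $y$ and $u$ do not change. The result is a $(D,\eta)$-continuation if $t'$ is large enough. Do the same with the imaginary parts.

Combine the two differences from the original continuation as real and imaginary parts, shift time by $t'$, and extend the state to the past by $e_g$. We obtain a bounded solution of $\dot{\tilde x}=A\tilde x+B\tilde u+Eg$ on $\mathbb R$, with $\tilde x=e_g$ and $\tilde u=0$ for $t<0$, such that

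$$|C_i\tilde x(t)|\le4c_*D_i\quad\text{for }t\ge-1 .\tag{5.9}$$

The signal $\mu=\tilde u-F(\tilde x-e_g)$ vanishes for $t<0$, and $\dot{\tilde x}=A_F\tilde x-BFe_g+B\mu+Eg$. Discard the component of $\mu$ in $\ker B$. Then $\mu$ is a bounded function plus the derivative of a bounded function. So its Laplace transform $\hat\mu$ is analytic in $\mathbb C_+$ and is $O((1+|s|)/\operatorname{Re}s)$. The two-sided transform $\hat v$ of $C\tilde x$ satisfies

$$\hat v=P_1\hat g+P_2\hat\mu\tag{5.10}$$

for $0<\operatorname{Re}s<\operatorname{Re}s_0$, and hence, by meromorphic continuation, in all of $\mathbb C_+$.

*Step 2: A pointwise bound.* Let $\bar P_1,\bar P_2,\bar P_3$ be obtained from $P_1,P_2,P_3$ by dividing the rows of $v_i$ by $D_i$ and multiplying the columns of $\Delta_j$ by $D_j$. Put $c_2=4c_*\sqrt{m+1}$. Let $s=\sigma+\mathrm i\omega$ with $\sigma>0$, and let $\xi=(\xi_1,\dots,\xi_m)$ be a unit vector.

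First take $g_j=D_j\xi_je^{\mathrm i\omega t}$ for $t\ge0$ and $g=0$ for $t<0$. Then (5.9) and (5.10) give

$$|\bar P_1(s)\xi+\bar P_2(s)\,\sigma\hat\mu(s)|\le c_2 .$$

So $\bar P_1(s)\xi$ lies within distance $c_2$ of the range of $\bar P_2(s)$. This remains true for $\sigma=0$, because $\sigma\hat\mu(s)$ stays bounded as $\sigma\to0$.

Next suppose that $\bar P_3(s)\xi=0$. Take $g_j=D_j\xi_je^{st}$ for $t<0$ and $g=0$ for $t\ge0$. This input is hidden. Since $(sI-A)e_g(0)=Eg(0^-)$, the definition of $P_1$ gives $Ce_g(0)=P_1(s)g(0^-)$. Thus $|\bar P_1(s)\xi|\le c_2$ by (5.9). By (A3), $P_3$ has constant rank near $\mathrm i\mathbb R$, so its kernel depends continuously on $s$ there. This bound therefore also extends to $\sigma=0$.

We now use a simple form of Parrott's argument [16]. Let $\Pi_2$ and $\Pi_3$ be the orthogonal projections onto the range of $\bar P_2(s)$ and the kernel of $\bar P_3(s)$. With pseudoinverses, the constant matrix $Q=-\bar P_2(s)^\dagger\bar P_1(s)\bar P_3(s)^\dagger$ gives, at $s$,

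$$\bar P_1+\bar P_2Q\bar P_3=(I-\Pi_2)\bar P_1+\Pi_2\bar P_1\Pi_3 .$$

Hence for each $s$ with $\operatorname{Re}s\ge0$ there is a constant $Q$ with

$$|T^Q_{ij}(s)|\le2c_2\,e^{p_i-p_j}\quad\text{for all }i,j .\tag{5.11}$$

*Step 3: Proof of (S2).* There are only finitely many patterns $\{(i,j):p_i\le p_j\}$. For each pattern that violates (S2), fix one point $s$ where it does so. At that point, the blocks of $T^Q(s)$ in the pattern range over an affine space with positive distance from zero. For small $c_*$, (5.11) excludes all such patterns.

*Step 4: Proof of (S1).* Let $\mathcal R$ be the principal ideal domain of rational functions without poles in $\mathbb C_+$. For $I\subseteq\{0,\dots,m\}$ and $J\subseteq\{1,\dots,m\}$, call $I\times J$ *solvable* if some $Q$ over $\mathcal R$ makes $T^Q_{ij}=0$ on $I\times J$. Subscripts $I,J$ will denote the corresponding submatrices.

Suppose that $I\times J$ is not solvable. Bring $P_{2,I}$ and $P_{3,J}$ to Smith form over $\mathcal R$. The equation for $Q$ then splits into scalar divisibility conditions, one of which fails. Hence there are a row $\ell$ and a column $\xi$ over $\mathcal R$, a point $s_0\in\mathbb C_+$ and integers $k,l\ge0$ such that, at $s_0$:

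- $\ell P_{2,I}$ vanishes to order at least $k$;
- $P_{3,J}\xi$ vanishes to order at least $l$;
- $\ell P_{1,IJ}\xi$ vanishes to order less than $k+l$.

If the failing condition has a zero diagonal entry, any $s_0$ serves, with $k$ or $l$ large.

These properties involve only finitely many Taylor coefficients of $\xi$. We may therefore take $\xi$ strictly proper, with $-1$ as its only pole. Let $g^0$ be the bounded input, supported in the channels $J$, whose two-sided transform is $\xi(s)(s-s_0)^{-l}$. It is hidden, because $P_3\hat g^0$ has no pole in the closed right half-plane. Scale $\xi$ so that $|g^0|\le1$. All these objects depend only on $I$, $J$ and the plant.

Now suppose that $I=\{i:D_i\le\tau\}$ and $J=\{j\geq1:D_j\ge\tau\}$ for some $\tau>0$. Apply Step 1 with $g=\tau g^0$. Then $|C_i\tilde x(t)|\le4c_*\tau$ for $i\in I$ and $t\ge-1$. It follows that each Laurent coefficient of $\hat v_I$ at $s_0$ is bounded by a fixed multiple of $c_*\tau$. For the part coming from $t\ge0$, this is Cauchy's estimate. For $t\le0$, the signal is $e^{s_0t}$ times a polynomial of degree less than $l$, whose coefficients are controlled by its values on $[-1,0]$. On the other hand, (5.10) gives

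$$\ell\hat v_I=\tau\,\ell P_{1,IJ}\,\xi\,(s-s_0)^{-l}+O\big((s-s_0)^k\big).$$

So some Laurent coefficient of $\ell\hat v_I$, of index less than $k$, is a fixed non-zero multiple of $\tau$. This is impossible for small $c_*$. There are finitely many pairs $I,J$, so for small $c_*$ all sets $I\times J$ defined by a threshold $\tau$ are solvable.

Let $\tau_1<\tau_2<\cdots$ be the distinct entries of $D$, with corresponding sets $I_k\times J_k$. The sets $I_k$ increase and the sets $J_k$ decrease. Suppose that $Q$ solves the first $k$ of these problems and $\tilde Q$ solves the next one. Both solve $I_k\times J_{k+1}$, so

$$P_{2,I_k}(\tilde Q-Q)P_{3,J_{k+1}}=0 .$$

The kernel of $P_{2,I_k}$ is a direct summand over $\mathcal R$. Let $\Pi$ be a projection onto it. The matrix $Q+\Pi(\tilde Q-Q)$ gives the same rows $I_k$ of (3.3) as $Q$, and the same columns $J_{k+1}$ as $\tilde Q$. It therefore solves the first $k+1$ problems. The union of all the sets $I_k\times J_k$ is $\{(i,j):p_i\le p_j\}$, so (S1) follows by induction.

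*Step 5: Proof of (S3).* For each pattern that satisfies (S1), fix one matrix $Q$ as in (S1). It satisfies (3.4) at every $s_0$ that is not one of its poles. Thus only a finite set of points $s_0$, determined by the plant, remains.

The matrices $T^Q$ form an affine space over the field $\mathbb C(s)$. Describe it by independent linear equations for the entries. Call a solution *basic* if its entries vanish outside a set of columns that is a basis for this linear system. There are finitely many basic solutions.

Let $s\in\mathbb C_+$ be a point where the coefficients of the system are finite and have full rank. Measure the entries of block $(i,j)$ in units of $e^{p_i-p_j}$, and choose a basis whose scaled determinant at $s$ has maximal modulus. By Cramer's rule, every scaled column is a combination of the basis columns with coefficients of modulus at most one. Hence (5.11) yields a basic solution $T$ with

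$$|T_{ij}(s)|\le c_3c_*\,e^{p_i-p_j},$$

where $c_3$ depends only on the dimensions.

Take $s=s_0+he^{-\rho}$, or $s=e^\rho/h$ if $s_0=\infty$, with $h>0$ small and fixed. Then $s$ avoids the finitely many exceptional points for all $\rho>0$. Moreover, every non-zero block of every basic solution satisfies $|T_{ij}(s)|\ge c_4\exp(\rho\operatorname{ord}_{s_0}T_{ij})$, with a fixed $c_4>0$. If $c_3c_*<c_4$, we obtain (3.4).

Thus (S) holds, contrary to the hypothesis. $\lhd$

**Remark:** The argument with Cramer's rule also works for the ultrametric absolute value $\exp(\rho\operatorname{ord}_{s_0})$, with no loss of a constant. So only basic solutions need to be tried in (S3). Once the ordering of the weights and the chains of basic solutions are chosen, (S3) becomes a system of linear inequalities in $p$ and in the switching values $\rho_k$ of Lemma 1.

**Proof of Theorem 1(b):** Start with $x(0)=0$ and $D_0=\dots=D_m=(2\varepsilon+2)/c_*$. Apply Lemma 3 repeatedly. Each application produces an *event* $|v_i(t)|>c_*D_i$. End the new history one time unit after the event and, if $i\ge1$, double $D_i$ at that time.

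Choose the successive values of $\eta$ summable, and so small that all later changes of the past alter $\Delta$ and $v$ by at most $1$ in total. The histories then converge uniformly on compact intervals, on which $y$ and $u$ are eventually unchanged. The limit is therefore a closed-loop solution. It satisfies $|\Delta_j(t)|\le D_j(t)+1$, where $D_j(t)$ is the budget in force at time $t$. At each event it satisfies $|v_i|>c_*D_i/2\ge\varepsilon+1$.

Some index has infinitely many events. If it is $0$, then $\limsup|v_0|>\varepsilon$. Otherwise $x$ is unbounded.

It remains to generate $\Delta$ by (3.7). If channel $j$ has finitely many events, then $\Delta_j$ is bounded and we take $\vartheta_j=0$, $d_j=\Delta_j$. Otherwise, let $\tau_0<\tau_1<\cdots$ be its doubling times and put $a_k=2^kc_*D_0/6$. Before $\tau_k$ there is an interval, of some length $h_k>0$, on which $|v_j|>3a_k$. Choose smooth positive functions $\kappa_j,\lambda_j$, with $\kappa_j$ non-decreasing, such that

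$$a_k\kappa_j(3a_k)\ge1+\frac{2a_k}{h_k},\qquad\lambda_j(w)|w|\le1,\qquad\lambda_j\le\frac1{2\tau_{k+1}}\ \text{ on }[a_k,2a_k].$$

Let $w_j(0)=0$, so that $w_j\ge0$. By the first two inequalities, $w_j$ reaches $2a_k$ by time $\tau_k$. By the third, it then stays at or above $a_k$ until $\tau_{k+1}$. On $(\tau_k,\tau_{k+1}]$ the budget is $D_j=12a_k/c_*$. With $\theta^*=12/c_*$ we therefore have

$$|\Delta_j(t)|\le\theta^*w_j(t)+D_0+1\quad\text{for all }t\geq0 .$$

So $\Delta_j=\vartheta_jw_j+d_j$ with measurable $\vartheta_j,d_j$ that satisfy $|\vartheta_j|\le\theta^*$ and $|d_j|\le D_0+1$. $\lhd$

### 5.3. Proof of Theorem 2

**Proof of (b):** Assumptions (A1) and (A3) hold when $H=I$. By Theorem 1(b), it suffices to show that (S) implies success of the test. Given a non-empty $J$, pick $j\in J$ with the largest weight. With $Q$ from (S1) or (S2), the columns of

$$\xi=(sI-A_F)^{-1}\big(I+B(Q-F)(sI-A_L)^{-1}\big)E_j$$

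provide solutions of (3.8) for the columns of $E_j$, because $C_i\xi=T^Q_{ij}=0$ for $i\in J\cup\{0\}$. Hence $j$ can be removed. $\lhd$

**Proof of (a):** We build a growing family of convex invariant sets (compare [1]) and steer toward the nearest point, as in the extremal aiming of [13]. Number the channels in the order of removal, so that $\operatorname{im}E_j\subseteq\mathcal V(\{j,\dots,m\})$. After a linear change of coordinates, $\xi'A_F\xi\le-a|\xi|^2$ for some $a>0$ and all $\xi$.

*Step 1: One set for one channel.* We claim that for every $j$ and all $D,\eta>0$ there are a compact convex set $K\ni0$ and $U\ge0$ such that

$$|C_i\pi|\le\eta\quad\text{for }\pi\in K\text{ and }i\in\{0,j,\dots,m\},\tag{5.12}$$

$$\xi'A\pi+D|E_j'\xi|\le U|B'\xi|\quad\text{whenever }\pi\text{ maximizes }\xi'\pi\text{ over }K .\tag{5.13}$$

Let $x_0$ be a non-zero column of $DE_j$. Consider the plant with one channel, whose input column is $x_0$ and whose output consists of $v_0,v_j,\dots,v_m$. A solution $(\xi,\upsilon)$ of (3.8) gives $T^Q=0$ for

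$$Q=\big(\upsilon-F\xi+F(sI-A_L)^{-1}x_0\big)\,x_0'(sI-A_L)/|x_0|^2 .$$

So this plant satisfies (S) with $p=0$. For large $z$, the impulse response in Lemma 1 gives an exponentially decaying pair $(\bar x,\bar u)$ with $\dot{\bar x}=A\bar x+B\bar u$ and $\bar x(0)=x_0$, for which $\int_0^\infty|C_i\bar x|$ is as small as we wish for $i\in\{0,j,\dots,m\}$.

The points $\pi=\int_0^\infty\bar x(t)g(t)\,dt$, with $g$ scalar, measurable and $|g|\le1$, form a compact convex set. For $h\ge0$, this set also contains

$$\pm\int_0^h\bar x(t)\,dt+\int_0^\infty\bar x(t+h)g(t)\,dt .$$

If $\pi$ maximizes $\xi'\pi$, differentiation at $h=0$ gives $\xi'A\pi+|\xi'x_0|\le|B'\xi|\int_0^\infty|\bar u|$. A maximizer over a Minkowski sum is a sum of maximizers. Hence the sum of these sets over the columns of $DE_j$ proves the claim.

*Step 2: The family of sets.* For $j=m,m-1,\dots,1$, in this order, we choose sets $K_{j,l}$, $l=1,2,\dots$. Write $|K|=\max_{\pi\in K}|\pi|$ and define

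$$N_j(\ell)=\varepsilon+|C_j|\Big(\ell+\sum_{i>j}\sum_{l\le\ell+1}|K_{i,l}|\Big),\qquad D_j(\ell)=\ell+\ell\,\phi\big(2\ell+\ell\phi(N_j(\ell))+N_j(\ell)\big).$$

These functions involve only sets that have already been chosen. Let $K_{j,l}$ and $U_{j,l}$ be given by Step 1 with $D=D_j(2l+2)$ and $\eta=2^{-l-1}\varepsilon/m$. With $\chi_l(\ell)=\min(1,(\ell-l+1)^+)$, put

$$K(\ell)=\sum_{j,l}\chi_l(\ell)K_{j,l},\qquad U(\ell)=\sum_{j,l}\chi_l(\ell)U_{j,l},\qquad\Lambda(\ell)=\sum_j\sum_{l\le\ell+1}|K_{j,l}| .$$

The sets $K(\ell)$ are compact, convex and non-decreasing in $\ell$. They are $\Lambda(\ell)$-Lipschitz on $[0,\ell]$ in the Hausdorff metric. By (5.12), $|C_0\pi|\le\varepsilon/2$ on $K(\ell)$, and $|C_jx|\le N_j(\ell)$ whenever $\operatorname{dist}(x,K(\ell))\le\ell$. If $\ell\ge1$, then $\chi_{\lfloor\ell\rfloor}(\ell)=1$. Summing (5.13) therefore gives

$$\xi'A\pi+\sum_jD_j(2\ell)|E_j'\xi|\le U(\ell)|B'\xi|\quad\text{whenever }\pi\text{ maximizes }\xi'\pi\text{ over }K(\ell).\tag{5.14}$$

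*Step 3: The controller.* Define $W=W(x,z)\ge0$ as the solution of

$$W=\operatorname{dist}\big(x,K(z+W)\big).$$

The right-hand side is continuous and non-increasing in $W$. So $W$ exists, is unique and locally Lipschitz, and satisfies $W\le|x|$. Put $\ell=z+W$, let $\pi$ be the point of $K(\ell)$ nearest to $x$, and let $\xi=x-\pi$. Then $\xi$ is continuous in $(x,z)$, $|\xi|=W$, and $\pi$ maximizes $\xi'\pi$ over $K(\ell)$. Set

$$\varepsilon_1=\frac{\varepsilon}{2+2|C_0|},\qquad\kappa(\ell)=\frac{\ell\,(|F|\ell+U(\ell)+\ell)^2}{2a\varepsilon_1^2},\qquad\nu(\ell)=\frac{a\varepsilon_1}{2+2\Lambda(\ell)} .$$

Let $k(x,z)$ be a smooth function within distance $1$ of the continuous function $-\kappa(\ell)B'\xi$. Let $\Gamma$ be smooth, with $0<\Gamma(z)\le\nu(2z)$. Note that $W\le\varepsilon_1$ implies $|v_0|\le\varepsilon$, and hence $\dot z=0$.

*Step 4: Decrease of $W$.* We claim that $\dot W(t)\le-\nu(\ell(t))$ at almost every $t$ for which there is $t'\le t$ with

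$$W(t)\ge\varepsilon_1,\qquad\ell(t)\ge\max\big(\theta,\ \bar d,\ \beta(\|w[t']\|,t-t')\big),\qquad\sup_{[t',t]}\ell\le2\ell(t).\tag{5.15}$$

Write $\ell=\ell(t)$. The last inequality gives $|v_j|\le N_j(2\ell)$ on $[t',t]$, so (3.2) gives $|\Delta_j(t)|\le D_j(2\ell)$. We also have $\xi'A\xi\le-aW^2+|F|\ell|B'\xi|$. With (5.14) and (3.9), we obtain

$$\xi'\dot x\le-aW^2+(|F|\ell+U(\ell)+\ell)|B'\xi|-\frac{\kappa(\ell)}{\ell}|B'\xi|^2\le-aW^2+\frac{a\varepsilon_1^2}2\le-\frac{aW^2}2 .$$

Thus the distance from $x$ to the frozen set $K(\ell)$ has derivative at most $-a\varepsilon_1/2$. Since $z$ is non-decreasing, the set can shrink only through a decrease of $W$. Hence $\dot W\le-a\varepsilon_1/2+\Lambda(\ell)(-\dot W)^+$, which proves the claim.

*Step 5: Conclusion.* Let $W_*=\max(\theta,\bar d,\varepsilon_1)$ and $\bar W=\max\big(W_*,|x(0)|,\beta(\|w[0]\|,0)\big)$. As long as $W$ has not exceeded $2\bar W$, (5.15) holds with $t'=0$ whenever $W\ge\bar W$. Therefore $W\le\bar W$ at all times.

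Once $z\ge\bar W$, we have $\ell\le2z$, and (5.15) holds with $t'=0$ whenever $W\ge\varepsilon_1$. Then $\dot W\le-\nu(2z)\le-\dot z$ if $W>\varepsilon_1$, while $\dot z=0$ otherwise. So $z+(W-\varepsilon_1)^+$ is non-increasing from that time on, and

$$z\le\max(z(0),\bar W)+\bar W .$$

This bounds $\ell$ and $x$, and (3.2) then bounds $w$. Hence (P1) holds.

Let $R(0)\le\bar R$. By (P1) there are $\tau$ and $\bar\ell$, depending only on $\bar R$ and $\bar d$, with $\beta(\|w[t]\|,\tau)\le1$ and $\ell(t)\le\bar\ell$ for all $t$. Suppose that $h\ge W_*$ and that $W\le2h$ from time $t'$ on. Then (5.15) holds at every $t\ge t'+\tau$ with $W(t)\ge h$. Hence $W\le h$ from time $t'+\tau+h/\nu(\bar\ell)$ on. Finitely many such steps give $W\le W_*$, and so $|v_0|\le\varepsilon+|C_0|W_*$, after a time that depends only on $\bar R$ and $\bar d$. Lemma 2 gives (P2). Property (P3) follows from Barbălat's lemma, as in Theorem 1. $\lhd$

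## 6. Concluding Remarks

For a known linear plant coupled to unknown ISS subsystems, the possibility of escaping the small-gain condition is a structural property. Condition (S) decides it for linear gains under (A3), and the elimination test decides it when the state of the linear plant is measured. In both cases, a DADS controller with one adapted gain succeeds whenever any causal controller does.

Three questions remain open here: the converse without (A3), superlinear gains under general measurement feedback, and the exact criterion when the linear part has unknown virtual control coefficients, as in [11]. Two limitations should also be noted. The subsystems in the converse depend on the controller and may forget their past very slowly, so our necessity results do not cover subsystems with a known decay rate. Finally, the adaptation rates obtained in the proofs are conservative, and we have not tried to optimize the transients.
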